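\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Cycled Wiener-Space Cubature:\\ Optimal Path Counts for Gaussian Filters with Frequent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wiener-space cubature Kalman filter of Snow, Waxman and Levine forecasts by solving ODEs along precomputed paths. With a formula of degree $m$, its path error in one forecast of length $\tau$ is $O(\tau^{(m+1)/2})$. We ask how many paths are needed to control this error over a whole run. We consider smooth models on a fixed horizon, observed every $\tau$ time units with noise variance proportional to $1/\tau$. The error is measured in probability against the same filter with exact transitions, on the event that the latter stays bounded and nondegenerate. Reusing one formula loses a full order in $\tau$. We show that cycling through suitable formulas recovers it. No precomputed schedule with bounded weights and path speeds gains more, even at the final time alone. With $d_b\ge2$ noise channels, orders $1$, $3/2$ and $2$ require exactly $2$, $d_b+1$ and $2d_b$ paths per step, whereas a fixed formula needs more than $d_b^2+d_b$ paths for order $2$. For affine observations, varying the sigma points as well gives first-order convergence to the Gaussian filter with exact moments, using $12d_x$ ODE solves per step in state dimension $d_x$. No bounded number of sigma points has a higher order.
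\end{abstract}

\section{Introduction}
\label{sec:intro}

In continuous-discrete filtering, the state of a stochastic differential equation (SDE) is estimated from noisy measurements taken at discrete times. A Gaussian filter keeps only a mean and a covariance, and must move them from one measurement to the next. For this task Snow, Waxman and Levine \cite{SWL} proposed the Wiener-space cubature Kalman filter (WSC-KF). It represents the current Gaussian by $N_s$ sigma points, as in \cite{AHH}, and drives each point along the $N_c$ paths of a cubature formula on Wiener space \cite{LV}. Their main theorem bounds the error of one forecast of length $\tau$ by a spatial term plus a path term $O(\tau^{(m+1)/2})$, where $m$ is the degree of the formula. The price is $N_sN_c$ ODE solves per step. With $d_b$ noise channels, $N_c$ must exceed $d_b^2$ already for $m=5$.

Earlier work on this cost constructs small formulas of high degree \cite{HT,FHLL,KCF}, or prunes the tree of concatenated paths \cite{LL}. Every such formula is subject to size bounds of the kind found by Stroud and M\"oller \cite{Stroud,Moller}. Stochastic integration filters \cite{DSS} instead draw random sigma points from the unbiased rules of Genz and Monahan \cite{GM}, which replaces bias by sampling error.

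A filter takes many steps, however, and need not use the same formula in each. The error of one step can be arranged to cancel against those of later steps. This principle underlies the effective order of Runge--Kutta methods \cite{Butcher}, sigma-delta quantization \cite{DD}, and reshuffled Langevin sampling \cite{SW}. What is special to filtering is that a noisy update sits between any two forecasts. We show that one order of cancellation survives these updates, and no more.

We work with smooth models and frequent, proportionally noisy observations. Errors are measured in probability against a Gaussian reference filter, on the event that the reference stays in a compact set. Schedules of formulas are precomputed and uniformly bounded. Our results are:
\begin{enumerate}
\item \textit{Degree-$5$ order at degree-$3$ cost.} A fixed formula of degree $m$ has global order $(m-1)/2$. A balanced cycle of such formulas has order $(m+1)/2$ (Theorem~\ref{thm:upper}). For $d_b\ge2$, order $2$ is reached with $2d_b$ positively weighted paths per step.
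\item \textit{A matching lower bound.} If no formula with $N_c$ paths has degree $m$, then no schedule with $N_c$ paths per step has order above $m/2$. This holds even if only the final mean is scored (Theorem~\ref{thm:lower}). It gives the exact optimal order for $d_b\ge2$ and every $N_c\le d_b^2+d_b$. With signed weights, it is sharp in every degree up to a number of extra paths independent of $d_b$.
\item \textit{Removal of the spatial term.} With fixed sigma points, the spatial term can accumulate to a constant, whatever $m$ is. For affine observations, a schedule of $12d_x$ ODE solves per step makes the total error $O(\tau)$. This order is optimal for a bounded number of sigma points (Theorem~\ref{thm:spatial}).
\end{enumerate}

Section~\ref{sec:filter} sets up the filtering problem and Section~\ref{sec:cub} introduces balanced families of formulas. Section~\ref{sec:main} states the algorithm and the theorems, and Section~\ref{sec:example} works out the case of two noise channels. Proofs are in the appendices.

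\section{Gaussian Filtering with Frequent Observations}
\label{sec:filter}

\subsection{State and Observation Model}

Fix a horizon $T>0$ and the Brownian dimension $d_b$. For an integer $K\ge T$ put $\tau=T/K$ and $t_k=k\tau$. The state $x_t\in\R^{d_x}$ and the observations satisfy
\begin{align}
\dd x_t&=V_0(x_t)\,\dd t+\sum_{i=1}^{d_b}V_i(x_t)\circ\dd W^i_t,\qquad x_0\sim\mathcal N(\bar x_0,P_0),\label{eq:sde}\\
y_k&=h(x_{t_k})+\tau^{-1/2}R^{1/2}\eta_k,\qquad k=1,\dots,K.\label{eq:obs}
\end{align}
The $\eta_k$ are independent standard Gaussian vectors, independent of the state. The scaling in \eqref{eq:obs} keeps the information per unit time fixed as $\tau\to0$. A \emph{model} is any such system, of any state and observation dimension, that satisfies the following smooth version of the assumption in \cite{SWL}.

\begin{assumption}[Smoothness and Growth]
\label{as:smooth}
The fields $V_i$ are globally Lipschitz. The $V_i$ and $h$ are $C^\infty$, and each of their derivatives has polynomial growth. The matrices $P_0$ and $R$ are positive definite.
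\end{assumption}

\subsection{Filter Recursion}

The filter state is $\theta=(\bar x,P)$, in the open convex set $\Theta$ of pairs with $P\succ0$.

\textbf{Prediction Step.} For a Lipschitz path $w:[0,1]\to\R^{d_b}$ with $w(0)=0$, replace $W_t$ in \eqref{eq:sde} by $\sqrt\tau\,w(t/\tau)$. Let $\Phi_{\tau,x}(w)$ be the solution at time $\tau$ started from $x$. When $w$ is drawn from Wiener measure $\W$, the same symbol denotes the SDE solution.

A \emph{spatial rule} is a probability measure $\sigma$ on $\R^{d_x}$ with the moments of $\gamma=\mathcal N(0,I)$ up to degree three. Let $\nu$ be a measure of total mass one on paths, and let $U$ be the lower Cholesky factor of $P$. The \emph{cloud} is the image of $\sigma\otimes\nu$ under $(z,w)\mapsto\Phi_{\tau,\bar x+Uz}(w)$. Its mean and covariance are the predictions $\bar x^-$ and $P^-$.

\textbf{Update Step.} Let $\bar h$ and $P_{hh}$ be the mean and covariance of $h(x)$ under the cloud, and $P_{xh}$ the cross-covariance of $x$ and $h(x)$. For observations \eqref{eq:obs}, the update of \cite{SWL} reads
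\begin{equation}
\label{eq:update}
G=P_{xh}(R+\tau P_{hh})^{-1},\qquad \bar x_k=\bar x^-+\tau G(y_k-\bar h),\qquad P_k=P^--\tau GP_{xh}^\top .
\end{equation}

\textbf{Reference Filters.} The WSC-KF uses finitely supported $\sigma$ and $\nu$. The \emph{exact-path filter} uses the same $\sigma$ and $\nu=\W$. The \emph{exact-moment filter} uses $\sigma=\gamma$ and $\nu=\W$. These iterate the two one-step targets of \cite[Specification~1]{SWL}. The distance to the first is the accumulated path term, and the distance to the second includes the spatial term as well.

\begin{definition}[Global Order]
\label{def:order}
Let $\theta_k$ and $\tilde\theta_k=(\tilde x_k,\tilde P_k)$ be a filter and its reference, run from $(\bar x_0,P_0)$ on the same data. For compact $\C\subset\Theta$, let $\Omega_\C$ be the event that $\tilde\theta_k\in\C$ for all $k\le K$. The filter has \emph{order $p$} if, for every model, every $\C$ and every $\epsilon>0$, there is a constant $C$ with
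\[
\PR\Bigl(\Omega_\C\cap\bigl\{\max_{k\le K}|\theta_k-\tilde\theta_k|>C\tau^p\bigr\}\Bigr)\le\epsilon\qquad\text{for all large }K.
\]
If the filter recursion becomes undefined, its error counts as infinite.
\end{definition}

Except in Theorem~\ref{thm:spatial}, the reference is the exact-path filter, and one finitely supported spatial rule is fixed in each dimension. The $2d_x$-point rule of \cite{AHH} is an example.

\section{Cubature Formulas and Balanced Families}
\label{sec:cub}

\subsection{Wiener Space Cubature}

A word $\alpha=(\alpha_1,\dots,\alpha_\ell)$ has letters in $\{0,\dots,d_b\}$. Its weight $\|\alpha\|$ is its length plus its number of zeros. Let $\A_m$ be the set of words of weight at most $m$, including the empty word. Let $S^\alpha(w)$ be the corresponding iterated integral over $[0,1]$, with $w^0(t)=t$ and Stratonovich integration under $\W$. We write $\nu(g)=\int g\,\dd\nu$. The number $\W(S^\alpha)$ is the coefficient of $e_{\alpha_1}\cdots e_{\alpha_\ell}$ in $\exp(e_0+\frac12\sum_{i\ge1}e_i^2)$, where the $e_i$ do not commute \cite{LV}.

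A \emph{formula} is a measure $\nu=\sum_{j=1}^{N_c}\lambda_j\delta_{w_j}$ on Lipschitz paths, with real weights summing to one. It is \emph{positive} if its weights are. It has \emph{degree $m$} if the \emph{defects}
\[
D^\alpha(\nu)=\nu(S^\alpha)-\W(S^\alpha)
\]
vanish for all $\alpha\in\A_m$. Positive formulas exist in every degree \cite{LV,HT}.\footnote{By the support theorem, the vectors $(S^\alpha(w))_{\alpha\in\A_m}$ with $w$ Lipschitz form a dense subset of the support of their Brownian counterpart. The Brownian mean lies in the relative interior of the convex hull of that support, so it is a finite convex combination of such vectors.} Let $N^*(m)$ be the least number of paths in a formula of degree $m$, with signed weights allowed. The classical arguments of \cite{Stroud,Moller} give the following bounds.

\begin{proposition}[Size of a Formula]
\label{prop:size}
We have $N^*(3)\ge2d_b$, and $N^*(2l)\ge1+d_b+\dots+d_b^{\,l}$ for $l\ge1$.
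\end{proposition}

\subsection{Schedules and Balanced Families}

\begin{definition}[Schedule]
\label{def:schedule}
A \emph{schedule with $N_c$ paths} assigns to each $K$ formulas $\nu_1,\dots,\nu_K$ with at most $N_c$ paths each. They do not depend on the model or the data. Their weights and the Lipschitz constants of their paths are bounded uniformly in $k$ and $K$. The filter uses $\nu_k$ in step $k$.
\end{definition}

The filter of \cite{SWL} is the case of a \emph{fixed formula}, $\nu_k\equiv\nu$. We call a finite family of formulas of degree $m$ \emph{balanced} if some convex combination of its members has degree $m+2$.

\begin{proposition}[Small Balanced Families]
\label{prop:families}
There are balanced families of degree $m$ whose members have at most the following numbers of paths.
\begin{enumerate}
\item[(a)] With positive weights: $2$ for $m=1$; $d_b+1$ for $m=2$; and $2d_b$ for $m=3$, provided $d_b\ge2$.
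\item[(b)] For every $m\ge1$: $\mathrm{card}(\A_m)$ with positive weights, and $N^*(m)+(m+3)^{m+3}$ with signed weights.
\end{enumerate}
\end{proposition}

For $m=2,3$, the paths in (a) consist of two straight pieces:
\begin{equation}
\label{eq:paths}
w^i(t)=z_i\bigl(t+\varepsilon_i\sqrt2\,\min(t,1-t)\bigr),\qquad i=1,\dots,d_b .
\end{equation}
The endpoint $z$ runs over a rotated Gaussian rule. The sign vector $\varepsilon\in\{\pm1\}^{d_b}$ is constant within one formula and varies across the family. The increments in \eqref{eq:paths} have the covariance used by Ninomiya and Ninomiya \cite{NN}, and auxiliary signs also appear in \cite{LV,FHLL}.

\section{The Cycled Wiener-Space Cubature Kalman Filter}
\label{sec:main}

\subsection{Algorithm}

\textbf{Scheduling.} Let $\nu^{(1)},\dots,\nu^{(J)}$ be a balanced family of degree $m$, and let the convex combination $\sum_a\pi_a\nu^{(a)}$ have degree $m+2$. Let $n_a(k)$ count the uses of $\nu^{(a)}$ in the first $k$ steps. In step $k$, use a member that maximizes $k\pi_a-n_a(k-1)$. This greedy rule is standard; see \cite{Tijdeman} for a sharper one. When the $\pi_a$ are equal, one can simply use the members in turn.

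\textbf{Predict and Update.} Apply the recursion of Section~\ref{sec:filter} with the chosen member. Nothing else in the WSC-KF changes.

\subsection{Analysis}

\begin{theorem}[Cycling Gains One Order]
\label{thm:upper}
(a) A fixed formula of degree $m\ge2$ has order $(m-1)/2$.
(b) The greedy schedule of a balanced family of degree $m\ge1$ has order $(m+1)/2$.
\end{theorem}

Thus the one-step rate of \cite{SWL} can be kept for the whole run. One might hope that a more elaborate schedule cancels further orders, at least by a prescribed final time. The next theorem rules this out.

\begin{theorem}[Lower Bound at the Final Time]
\label{thm:lower}
For each $m\ge1$ there are a model with one linear observation and a compact set $\C\subset\Theta$ with the following property. In each case below there is $c>0$ such that
\[
\PR\bigl(\Omega_\C\cap\{|\bar x_K-\tilde x_K|\ge c\,\tau^{p}\}\bigr)\ge\tfrac1{250}\qquad\text{for all large }K.
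\]
\begin{enumerate}
\item[(a)] The filter uses a schedule with $N_c<N^*(m)$ paths, and $p=m/2$.
\item[(b)] The filter uses a fixed formula that does not have degree $m$, and $p=m/2-1$.
\item[(c)] The filter uses a schedule with one path, $m=2$, and $p=0$.
\end{enumerate}
\end{theorem}

The proof solves the filter on this model in closed form. Each Gaussian collapse linearizes the dynamics at the current estimate, and the observations move that estimate between collapses. As a result the final error is, up to a constant term, a quadratic form in the innovations. Its coefficients record the accumulated cubature defect at every intermediate time; see \eqref{eq:chaos}.

\begin{corollary}[Optimal Order for a Given Path Count]
\label{cor:table}
Let $d_b\ge2$. The best possible orders are as follows, where $0$ means that the filter fails to converge on some model. The positive entries are attained with positive weights, and no entry can be improved with signed weights.
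\begin{center}
\begin{tabular}{ccc}
\toprule
Paths per step & Fixed formula & Schedule\\
\midrule
$N_c=1$ & $0$ & $0$\\
$2\le N_c\le d_b$ & $0$ & $1$\\
$d_b+1\le N_c<2d_b$ & $1/2$ & $3/2$\\
$2d_b\le N_c\le d_b^2+d_b$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{corollary}[All Degrees]
\label{cor:all}
Let $m\ge1$ and allow signed weights. The least number of paths in a fixed formula of order $(m+1)/2$ is $N^*(m+2)$. For a schedule of the same order, it lies between $N^*(m)$ and $N^*(m)+(m+3)^{m+3}$.
\end{corollary}

In both corollaries, attainability follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:families}. Optimality follows from Theorem~\ref{thm:lower}, together with Proposition~\ref{prop:size} for the table.

We turn to the spatial term. The sigma points may now change from step to step.

\begin{theorem}[Total Error]
\label{thm:spatial}
Restrict to models with affine $h$, and take the exact-moment filter as the reference.
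\begin{enumerate}
\item[(a)] There are spatial rules $\sigma_1,\dots,\sigma_K$ with at most $6d_x$ nodes each, and a positive schedule with two paths, for which the filter has order $1$. They depend only on $d_x$, $d_b$ and $K$.
\item[(b)] For each $N$ there are a model, a compact $\C$ and $c>0$ such that the following holds surely for large $K$. The reference stays in $\C$. Every filter with at most $N$ sigma points per step has $\max_k|\bar x_k-\tilde x_k|\ge c\tau$, whatever paths it uses. If its spatial rule is fixed, then $|\bar x_K-\tilde x_K|\ge cT$.
\end{enumerate}
\end{theorem}

\subsection{Discussion. Cost and Scope.}

With $2d_x$ sigma points and $d_b\ge2$, second order costs $4d_xd_b$ ODE solves per step. Any fixed formula needs at least $2d_x(d_b^2+d_b+1)$. If the fields and $h$ are affine, the spatial rule is exact and the two references coincide, so Theorem~\ref{thm:upper} then bounds the total error.

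Independent resampling is not a substitute for cycling. Suppose the $\nu_k$ are drawn i.i.d., independently of the data, from finitely many formulas of degree $m$, and that a draw fails to have degree $m+1$ with positive probability. Use the model of Theorem~\ref{thm:lower} for degree $m+1$. One coordinate of the vector $\Delta_k$ in its proof is then the nonzero random walk $\tau^{(m+1)/2}\sum_{j>k}D^\alpha(\nu_j)$. By Donsker's theorem and \eqref{eq:anti}, the order is at most $m/2$.

The results are asymptotic, and their constants depend on $d_b$ and on the size of the family. They compare Gaussian filters with each other, not with the Bayesian posterior. They do not cover observation noise that stays fixed as $\tau\to0$. Theorem~\ref{thm:lower} concerns precomputed product clouds, as used in \cite{SWL}, and does not cover paths that depend on the data or on the sigma point.

\section{A Worked Example}
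\label{sec:example}

Let $d_b=2$, as in the experiments of \cite{SWL}, and put $q_\pm=(2\pm\sqrt2)/4$. For an angle $\vartheta$, take the four endpoints
\[
\pm q_+^{-1/2}(\cos\vartheta,\sin\vartheta)\ \text{ with weights }q_+/2,\qquad
\pm q_-^{-1/2}(-\sin\vartheta,\cos\vartheta)\ \text{ with weights }q_-/2 ,
\]
and form the paths \eqref{eq:paths}. Let $\vartheta$ range over $\{0,\pi/3,2\pi/3\}$ and $\varepsilon$ over $\{\pm1\}^2$. The pooled endpoints form two regular hexagons, and their mean of $|z|^4$ is $1/q_++1/q_-=8$. They therefore match $\mathcal N(0,I)$ to degree five, and the twelve formulas are balanced by the proof of Proposition~\ref{prop:families}. Using them in turn gives order $2$ with four paths. A fixed formula needs at least seven.

The gain can be checked by hand for $\dd x=x\circ\dd W^1$ and $h=0$. Each step multiplies the mean by
\[
\sum_j\lambda_je^{\sqrt\tau\,w_j^1(1)}=\exp\Bigl(\frac\tau2+\frac{\mu_4-3}{24}\,\tau^2+O(\tau^3)\Bigr),\qquad \mu_4=\sum_j\lambda_jw_j^1(1)^4,
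\]
whereas the exact factor is $e^{\tau/2}$. The usual four-path formula, with endpoints at distance $\sqrt2$ on the axes, has $\mu_4=2$. Its final relative error is $-T\tau/24+O(\tau^2)$. Our three angles give $\mu_4=4-2\sqrt2$, $\frac52+\sqrt2$ and $\frac52+\sqrt2$. These average to $3$, so the error stays $O(\tau^2)$.

\section{Conclusion}

With frequent observations, a precomputed WSC-KF needs formulas of degree $m+2$ only on average to reach global order $(m+1)/2$. It still needs enough paths per step for degree $m$. Up to order $2$, this determines the exact number of paths when $d_b\ge2$. We do not know whether the additive bound of Corollary~\ref{cor:all} has an analogue for positive weights in higher degrees.

\appendix

\section{Supporting Results}
\label{ap:support}

We first prove the two propositions. We then give an expansion of one forecast, a lemma on how one-step errors accumulate, and a rearrangement lemma from the literature.

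\begin{proof}[Proof of Proposition~\ref{prop:size}]
Consider the functions $S^\alpha$ for words of length at most $l$ with no zero. They are linearly independent in $L^2(\W)$. Indeed, by the support theorem a relation would hold on all Lipschitz paths. On the path that moves by $s_1,\dots,s_r$ along the axes $i_1,\dots,i_r$ in turn, the coefficient of $s_1\cdots s_r$ isolates the word $(i_1,\dots,i_r)$. By the shuffle identity, a product of two of these functions is a linear combination of $S^\beta$ with $\beta\in\A_{2l}$. A formula of degree $2l$ thus reproduces their nonsingular Gram matrix. Its own Gram matrix has rank at most $N_c$.

For degree $3$, keep the $N$ paths with nonzero weight and nonzero endpoint $z_j$. Choose a linear form $\ell$ with all $\ell(z_j)\ne0$. Since $\sum_j\lambda_jz_jz_j^\top=I$, the vectors $(v\cdot z_j)_j$, $v\in\R^{d_b}$, form a subspace of $\R^N$ of dimension $d_b$. Third moments vanish, so the nondegenerate form $(a,b)\mapsto\sum_j\lambda_j\ell(z_j)a_jb_j$ is zero on this subspace. Hence $2d_b\le N$.
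\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
\textit{Degree one.} Let $\nu^{(i)}$ put weight $\frac12$ on each of the two straight paths along the $i$th axis that end at $\pm\sqrt{d_b}$. Words of odd weight have mean zero by symmetry. The uniform average over $i$ gives $S^{(i,j)}$ the mean $\delta_{ij}/2$ for $i,j\ge1$, so it has degree $3$.

\textit{Endpoints for degrees two and three.} For $m=3$, take positive $q_1,\dots,q_{d_b}$ with sum one, and put weight $q_i/2$ on the points $\pm q_i^{-1/2}$ of the $i$th axis. For $m=2$, take positive $q_0,\dots,q_{d_b}$ with sum one, and complete the column $(\sqrt{q_j})_j$ to an orthogonal matrix. Write its $j$th row as $\sqrt{q_j}\,(1,z_j)$ and put weight $q_j$ on $z_j$.

Each rule matches $\mathcal N(0,I)$ to degree $m$. Its mean of $|z|^4$ is $\sum_i1/q_i$ in the first case and $\sum_j(1-q_j)^2/q_j$ in the second. This equals $d_b^2$ for equal weights and tends to infinity as one weight tends to zero. Choose the weights so that it equals the Gaussian value $d_b(d_b+2)$.

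Now average the rule over the orthogonal group. Odd moments vanish. An invariant symmetric tensor of order four is determined by the mean of $|z|^4$, so the average matches $\mathcal N(0,I)$ to degree five. By Carath\'eodory's theorem, so does a convex combination of finitely many orthogonal images of the rule.

\textit{Paths for degrees two and three.} For each of these images and each $\varepsilon$, form the paths \eqref{eq:paths}. Put $a_i=\frac12+\varepsilon_i/\sqrt2$, $b_i=\frac12-\varepsilon_i/\sqrt2$, $a_0=b_0=\frac12$ and $z_0=1$. Chen's identity gives
\[
S^\alpha(w)=z_{\alpha_1}\cdots z_{\alpha_\ell}\sum_{r=0}^{\ell}\frac{a_{\alpha_1}\cdots a_{\alpha_r}\,b_{\alpha_{r+1}}\cdots b_{\alpha_\ell}}{r!\,(\ell-r)!}.
\]
Suppose $z$ has Gaussian moments up to degree $\|\alpha\|$. If a nonzero letter occurs an odd number of times in $\alpha$, the mean is zero, as it is under $\W$. If all letters equal $i$, then $S^\alpha=z_i^\ell/\ell!$, and the mean is again correct. These cases exhaust $\A_3$, so each formula has degree $m$.

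Next mix the orthogonal images, and independently take $\varepsilon$ uniform. For $i\ge1$ we have $\E a_i^2=\E b_i^2=\frac34$ and $a_ib_i=-\frac14$. The remaining words of $\A_5$, with distinct $i,j\ge1$, have the means
\begin{align*}
(i,i,0),\ (0,i,i):&\quad\tfrac1{16}(1-1+3+1)=\tfrac14,\\
(i,0,i):&\quad\tfrac1{16}(1-1-1+1)=0,\\
(i,i,j,j):&\quad\tfrac1{16}\bigl(\tfrac9{24}-\tfrac36+\tfrac94-\tfrac36+\tfrac9{24}\bigr)=\tfrac18,\\
(i,j,i,j),\ (i,j,j,i):&\quad\tfrac1{16}\bigl(\tfrac9{24}-\tfrac36+\tfrac14-\tfrac36+\tfrac9{24}\bigr)=0 .
\end{align*}
These are the Brownian values. The mixture has degree $5$, which proves (a).

\textit{General degree, positive weights.} Take a positive formula of degree $m+2$. The nonnegative reweightings of its paths that have degree $m$ form a polytope defined by $\mathrm{card}(\A_m)$ equations. Each vertex has at most that many nonzero weights, and the original formula is a convex combination of vertices.

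\textit{General degree, signed weights.} Let $\nu$ have degree $m$ and $N^*(m)$ paths. Put $D=(D^\alpha(\nu))_{\alpha\in\A_{m+2}}$ and $S(w)=(S^\alpha(w))_{\alpha\in\A_{m+2}}$. Since formulas of degree $m+2$ exist, $D$ is a linear combination of vectors $S(w)$. Write $D=\sum_ID_I$, where $D_I$ is the part on words whose set of nonzero letters is exactly $I$. Only the sets with $|I|\le m+2$ occur; let $J$ be their number.

Deleting the words with a nonzero letter outside a set $I'$ turns $S(w)$ into the corresponding vector for the projection of $w$ onto the coordinates $I'$. By inclusion--exclusion over $I'\subset I$, the vector $D_I$ therefore lies in the span of the $S(w)$ with $w$ supported on the coordinates $I$. This span has dimension at most $(m+3)^{m+3}$. So $D_I=\rho_I(S)$ for a signed measure $\rho_I$ with at most that many atoms. It annihilates $S^\alpha$ for $\alpha\in\A_m$, including the constant. The formulas $\nu-J\rho_I$ thus have degree $m$, and their uniform average has degree $m+2$.
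\end{proof}

Write $V_\alpha=V_{\alpha_1}\cdots V_{\alpha_\ell}$ for the composition of the fields as differential operators.

\begin{lemma}[One Forecast; cf.\ \cite{LV,SWL}]
\label{lem:taylor}
Let $\phi$ be smooth with derivatives of polynomial growth, and let $l\ge1$. For $\nu=\W$, and uniformly over the formulas $\nu$ of a schedule,
\[
\Bigl|\int\phi(\Phi_{\tau,x}(w))\,\nu(\dd w)-\sum_{\alpha\in\A_l}\tau^{\|\alpha\|/2}\nu(S^\alpha)\,V_\alpha\phi(x)\Bigr|\le C(1+|x|)^C\tau^{(l+1)/2},\qquad\tau\le1.
\]
\end{lemma}

\begin{proof}
Iterate the chain rule. The remainder is a finite sum of iterated integrals of $V_\alpha\phi$ along the solution, with $\|\alpha\|\in\{l+1,l+2\}$. The fields and the It\^o drift have linear growth. Hence the ODE solutions, and all moments of the SDE solution, are polynomially bounded in $x$. Each remainder term is then at most $C(1+|x|)^C\tau^{\|\alpha\|/2}$. This is immediate for Lipschitz paths. Under $\W$ it holds in $L^2$, after conversion to It\^o integrals.
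\end{proof}

From now on let $\phi(x)=(x,\,xx^\top,\,h(x),\,xh(x)^\top,\,h(x)h(x)^\top)$, and let $\Gamma$ denote the integral of $\phi$ against the cloud. By \eqref{eq:update}, one filter step has the form
\[
\theta_k=F_\tau(\Gamma)+G_\tau(\Gamma)\,\tau y_k .
\]
Here $F$ and $G$ are smooth in $(\tau,\Gamma)$ for bounded $\Gamma$ and small $\tau\ge0$, and $F_0(\Gamma)$ is the mean and covariance of the cloud. Let $\Gamma_k(\theta)$ and $\tilde\Gamma(\theta)$ be the values of $\Gamma$ produced from $\theta$ by step $k$ of the filter and by the reference.

\begin{lemma}[Accumulation]
\label{lem:accum}
Suppose that on each compact convex subset of $\Theta$, uniformly in $k\le K$ and in small $\tau$,
\[
\tilde\Gamma=\Gamma^*+O(\tau^{p+1}),\qquad\Gamma_k=\Gamma^*+\tau^pE_k+O(\tau^{p+1}),\qquad\Gamma^*=\Gamma^0+\tau\Gamma^1 .
\]
Suppose that $F_0(\Gamma^0(\theta))=\theta$, and that the deterministic functions $\Gamma^0$, $\Gamma^1$ and $E_1+\dots+E_k$ are uniformly bounded in $C^2$ on that subset. If $p\ge1$, or if $p>0$ and all $E_k$ vanish, then the bound of Definition~\ref{def:order} holds.
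\end{lemma}

\begin{proof}
Choose $\Lambda$ so that $\sup_{t\le T}|h(x_t)|\le\Lambda$ with probability at least $1-\epsilon/2$, and condition on a state path with this property. Then $\tau y_k=O(\tau)+\sqrt\tau R^{1/2}\eta_k$, where the first term is deterministic. We use the filtration generated by the $\eta_k$.

Let $\C'\subset\Theta$ be compact and convex, with $\C$ in its interior. Let $\kappa$ be the first $k$ with $\theta_k\notin\C'$ or $\tilde\theta_k\notin\C$, or $\kappa=K$ if there is none. On $\C'$ define
\[
A(\theta)=\frac{F_\tau(\Gamma^*(\theta))-\theta}{\tau},\qquad B=G_\tau(\Gamma^*),\qquad H_k=DF_\tau(\Gamma^*)\sum_{j\le k}E_j .
\]
The functions $A$ and $B$ are uniformly bounded and Lipschitz, and the $H_k$ are uniformly bounded in $C^2$. For $k\le\kappa$, Taylor's formula gives
\begin{equation}
\label{eq:step}
\theta_k=\theta_{k-1}+\tau A(\theta_{k-1})+\bigl(B(\theta_{k-1})+O(\tau^p)\bigr)\tau y_k+\tau^p(H_k-H_{k-1})(\theta_{k-1})+O(\tau^{p+1}).
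\end{equation}
The remainders are predictable. The term quadratic in $\tau^pE_k$ has been absorbed, since either $2p\ge p+1$ or $E_k=0$. The reference satisfies \eqref{eq:step} without the $H$ term. Thus, for $k\le\kappa$, the error $\delta_k=\theta_k-\tilde\theta_k$ satisfies
\begin{equation}
\label{eq:delta}
\delta_k=\tau^pQ_k+\sum_{j\le k}\bigl(\tau a_j+\sqrt\tau\,b_j\eta_j\bigr),\qquad Q_k=\sum_{j\le k}(H_j-H_{j-1})(\theta_{j-1}),
\end{equation}
with predictable coefficients $|a_j|+|b_j|\le C(|\delta_{j-1}|+\tau^p)$.

We claim that $\E\max_{k\le\kappa}|Q_k|^2\le C$. We may assume $p\ge1$. Summation by parts gives
\[
Q_k=H_k(\theta_{k-1})-\sum_{j=1}^{k-1}\bigl(H_j(\theta_j)-H_j(\theta_{j-1})\bigr).
\]
For $j<\kappa$ both arguments lie in $\C'$. By \eqref{eq:step} and a second-order expansion, the $j$th summand equals $\sqrt\tau\,b_j'\eta_j+O(\tau(1+|\eta_j|^2))$, with $b_j'$ bounded and predictable. Set $b'_j=0$ for $j>\kappa$. The first terms then sum to a martingale that is bounded in $L^2$. The absolute values of the second terms have a sum bounded in $L^2$. Doob's inequality proves the claim.

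Apply Doob's inequality to \eqref{eq:delta}. The numbers $u_k=\E\max_{j\le k\wedge\kappa}|\delta_j|^2$ satisfy $u_k\le C\tau^{2p}+C\tau\sum_{j<k}u_j$. Gronwall's inequality gives $u_K\le C\tau^{2p}$. So $\max_{k\le\kappa}|\delta_k|\le C'\tau^p$ outside an event of probability $\epsilon/2$. On $\Omega_\C$, and for small $\tau$, this bound forces $\theta_\kappa\in\C'$ and hence $\kappa=K$.
\end{proof}

\begin{lemma}[Banaszczyk's Permutation Lemma \cite{Ban}; see also \cite{BD}]
\label{lem:steinitz}
Let $X_1\subset X_2\subset X_3$ be real Hilbert spaces whose two inclusions are Hilbert--Schmidt. There is a constant $C$ with the following property. Every finite family of vectors in the unit ball of $X_1$ with sum zero can be ordered so that all its partial sums have norm at most $C$ in $X_3$.
\end{lemma}

\section{Proofs of the Main Results}
\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
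Put $\Gamma_\alpha(\theta)=\int V_\alpha\phi(\bar x+Uz)\,\sigma(\dd z)$, which is smooth on $\Theta$, and
\[
\Gamma^*=\sum_{\alpha\in\A_l}\tau^{\|\alpha\|/2}\,\W(S^\alpha)\,\Gamma_\alpha .
\]
Words of weight one have Brownian mean zero. So $\Gamma^*=\Gamma^0+\tau\Gamma^1$, where $\Gamma^0$ is the term of the empty word and $\Gamma^1$ is uniformly bounded in $C^2$ on compact sets. We have $F_0(\Gamma^0(\theta))=\theta$ because $\sigma$ has the first two moments of $\gamma$.

For (a), use Lemma~\ref{lem:taylor} with $l=m$, and Lemma~\ref{lem:accum} with $p=(m-1)/2$ and $E_k=0$.

For (b), take $l=m+2$ and $p=(m+1)/2\ge1$. Lemma~\ref{lem:taylor} gives the required expansions with
\[
E_k=\sum_{m<\|\alpha\|\le m+2}\tau^{\|\alpha\|/2-p}\,D^\alpha(\nu_k)\,\Gamma_\alpha .
\]
The numbers $k\pi_a-n_a(k-1)$ sum to one, so the largest is positive. By induction, all $k\pi_a-n_a(k)$ exceed $-1$. They sum to zero, so their absolute values are at most $J$. Since the family is balanced,
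\[
\sum_{j\le k}D^\alpha(\nu_j)=\sum_a\bigl(n_a(k)-k\pi_a\bigr)D^\alpha(\nu^{(a)})=O(1),\qquad\alpha\in\A_{m+2}.
\]
Hence Lemma~\ref{lem:accum} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{The model.} Let $\mathcal T$ be the algebra of noncommutative polynomials in $e_0,\dots,e_{d_b}$, with words of weight above $m$ set to zero. Let $\mathcal T_+$ be the span of the nonempty words. The state is $(s,u)\in\R\times\mathcal T_+$, with prior $\mathcal N(0,I)$, and
\[
V_i(s,u)=\bigl(0,\ (f(s)+u)e_i\bigr)\quad(0\le i\le d_b),\qquad h(s,u)=s,\qquad R=1 .
\]
Here $f$ is smooth with compact support, and $f(s)=s^2$ for $|s|\le20+\max\{|z|:z\in\operatorname{supp}\sigma\}$. Assumption~\ref{as:smooth} holds.

Along any driving path, $s$ is constant and $f(s)+u$ is multiplied on the right by the signature of the path. Put
\[
M_k=\sum_{\alpha\in\A_m}\tau^{\|\alpha\|/2}\nu_k(S^\alpha)\,e_{\alpha_1}\cdots e_{\alpha_\ell},\qquad \tilde M=\exp\Bigl(\tau e_0+\frac\tau2\sum_{i\ge1}e_i^2\Bigr).
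\]
Averaged over $\nu_k$, a node $(s,u)$ therefore moves to $\bigl(s,\ uM_k+f(s)(M_k-1)\bigr)$. The reference uses $\tilde M$ in place of $M_k$.

\textit{Solving the filter.} In the coordinate $s$, both filters are the exact Kalman filter for a constant signal. Its variance is $r_k=(1+t_k)^{-1}$. Its mean is $\hat s_k=\xi_1+\dots+\xi_k$, where the $\xi_k$ are independent centred Gaussians with variances
\[
v_k=r_{k-1}-r_k\ge\tau(1+T)^{-2}.
\]
Since $\sum_kv_k\le1$, the event $\mathcal E=\{\max_k|\hat s_k|\le20\}$ has probability at least $1-\frac1{400}$, by Kolmogorov's inequality. On $\mathcal E$, every node lies where $f(s)=s^2$. We work on this event and suppose that the recursion is defined, as otherwise the error is infinite.

Let $L_k(s)=\hat u_k+P_k^{us}r_k^{-1}(s-\hat s_k)$ be the regression line of $u$ on $s$ after step $k$, so $L_0=0$. The update \eqref{eq:update} leaves this line unchanged, because only $s$ is observed. The spatial rule has degree three, so in step $k$ the regression line of $s^2$ on $s$ over the nodes is
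\[
g_k(s)=\hat s_{k-1}^2+r_{k-1}+2\hat s_{k-1}(s-\hat s_{k-1})=r_{k-1}+s^2-(s-\hat s_{k-1})^2 .
\]
Consequently $L_k=L_{k-1}M_k+g_k\,(M_k-1)$. With $\Pi_k=M_{k+1}\cdots M_K$ and $\Pi_K=1$, we obtain
\begin{equation}
\label{eq:mean}
\hat u_K=L_K(\hat s_K)=\sum_{k=1}^Kg_k(\hat s_K)\,(\Pi_{k-1}-\Pi_k).
\end{equation}
Put $\Delta_k=\Pi_k-\tilde M^{K-k}$, which is deterministic and vanishes at $k=K$. We have
\[
g_k(\hat s_K)=r_{k-1}+\sum_{\min(i,j)<k}\xi_i\xi_j .
\]
Subtract the version of \eqref{eq:mean} for the reference and telescope in $k$. The error in $\hat u_K$ equals
\begin{equation}
\label{eq:chaos}
Z=\sum_{k=1}^Kr_{k-1}(\Delta_{k-1}-\Delta_k)+\sum_{i,j=1}^K\xi_i\xi_j\,\Delta_{\min(i,j)} .
\end{equation}

\textit{The reference stays in a compact set on $\mathcal E$.} Its mean is bounded, by \eqref{eq:mean} with any final step and $\tilde M-1=O(\tau)$. By linear growth, a forecast then raises $\operatorname{tr}P$ by at most $C\tau(1+\operatorname{tr}P)$. An update does not raise it. So $P$ stays bounded.

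Because $\sigma$ has degree three, the covariance of $s^2$ with the node is $2\hat s_{k-1}$ times that of $s$ with the node. The cross-covariance of a cloud point with its node is therefore $(I+\tau A)P$, with $A$ bounded. The reference cloud is a positive measure, so $P^-\succeq(I+\tau A)P(I+\tau A)^\top$. The update adds $\tau$ to one diagonal entry of the inverse covariance. Hence $\|\tilde P_k^{-1}\|\le(1+C\tau)\|\tilde P_{k-1}^{-1}\|+\tau$. It follows that $\mathcal E\subset\Omega_\C$ for one compact $\C$ and all large $K$.

\textit{Anticoncentration.} Regard \eqref{eq:chaos} as a polynomial in the $\xi_k$, defined also outside $\mathcal E$. Computing its variance gives
\[
\E|Z|^2\ge2\sum_{i,j}v_iv_j|\Delta_{\min(i,j)}|^2\ge\frac{T}{(1+T)^4}\,\mathcal D^2,\qquad\mathcal D^2=\tau\sum_{1\le k\le K/2}|\Delta_k|^2 .
\]
A Gaussian polynomial of degree two satisfies $\|Z\|_{L^4}\le3\|Z\|_{L^2}$ \cite[Chapter~5]{Janson}. The vector case follows from the scalar case by Minkowski's inequality. The Paley--Zygmund inequality then gives $|Z|^2\ge\frac14\E|Z|^2$ with probability at least $\frac9{16}\cdot\frac1{81}=\frac1{144}$. Intersecting with $\mathcal E$, we get
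\begin{equation}
\label{eq:anti}
\PR\bigl(\Omega_\C\cap\{|\bar x_K-\tilde x_K|\ge c_T\mathcal D\}\bigr)\ge\tfrac1{144}-\tfrac1{400}>\tfrac1{250},\qquad c_T=\frac{\sqrt T}{2(1+T)^2}.
\end{equation}
It remains to bound $\mathcal D$ from below.

\textit{Case (a).} By the Arzel\`a--Ascoli theorem, the formulas with at most $N_c$ paths that obey the bounds of the schedule form a compact set. The defects are continuous on this set, and no member has degree $m$. Hence $|M_k-\tilde M|\ge c\tau^{m/2}$ for every $k$. Now $M_k=\Pi_{k-1}\Pi_k^{-1}$. The map $(a,b)\mapsto ab^{-1}$ is polynomial on $1+\mathcal T_+$, and the powers $\tilde M^j$, $0\le j\le K$, are bounded. Therefore
\[
|\Delta_{k-1}|+|\Delta_k|\ge c'\min\bigl(1,|M_k-\tilde M|\bigr)\ge c''\tau^{m/2},
\]
and $\mathcal D\ge c\tau^{m/2}$ for $K\ge4$.

\textit{Case (b).} Let $\alpha\in\A_m$ have least weight among the words with $D^\alpha(\nu)\ne0$. Write $M_k=M$. We have $M^j-\tilde M^j=\sum_{a+b=j-1}M^a(M-\tilde M)\tilde M^b$, and $M-\tilde M$ has no term of lower weight. So the $\alpha$ coordinate of $\Delta_k$ is $(K-k)\tau^{\|\alpha\|/2}D^\alpha(\nu)$. This gives $\mathcal D\ge c\tau^{m/2-1}$.

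\textit{Case (c).} Here $\Pi_k$ is the signature of a single path. Its coefficients of $e_1$ and $e_1^2$ are thus $a$ and $a^2/2$ for some real $a$. Those of $\tilde M^{K-k}$ are $0$ and $(T-t_k)/2$, and the latter is at least $T/4$ for $k\le K/2$. Hence $\mathcal D\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spatial}]
\textit{A family of spatial rules.} Let $\langle z\rangle=(1+|z|^2)^{1/2}$. For $a=1,2,3$, let $\HH_a$ be the Hilbert space of functions $g$ on $\R^{d_x}$ for which $e^{-a\langle z\rangle}g$ lies in the Sobolev space $H^{(4-a)d_x}$. Point evaluations are uniformly bounded on $H^{d_x}$, so multiplication by $e^{-\langle z\rangle}$ is Hilbert--Schmidt from $H^{d_x}$ to $L^2$. Applying this to each derivative shows that the dense inclusions $\HH_1\subset\HH_2\subset\HH_3$ are Hilbert--Schmidt. So are the dual inclusions $\HH_3^*\subset\HH_2^*\subset\HH_1^*$.

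Let $\mathcal S$ be the set of spatial rules with at most $6d_x$ nodes and $\sigma(e^{3\langle z\rangle})=\gamma(e^{3\langle z\rangle})$. It is bounded in $\HH_3^*$. We claim that its closed convex hull contains $\gamma$.

Given $g\in\HH_3$, let $\bar g(\rho)$ be its mean over the sphere of radius $\rho$. By Tchakaloff's theorem \cite{BT}, some finitely supported law on radii agrees with the law of $|z|$ under $\gamma$ on the four functions $1$, $\rho^2$, $e^{3\langle\rho\rangle}$ and $\bar g$. Maximize the integral of $\bar g$ over the nonnegative reweightings that preserve the first three integrals. The maximum is attained at a vertex, which has at most three radii.

For an orthonormal basis $(o_i)$, spread the mass of each radius $\rho$ equally over the points $\pm\rho o_i$. This gives a rule $\sigma\in\mathcal S$. The mean of $\sigma(g)$ over a uniformly random basis is at least $\gamma(g)$, so $\sigma(g)\ge\gamma(g)$ for some $\sigma\in\mathcal S$. The Hahn--Banach theorem proves the claim.

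\textit{Ordering the rules.} Choose $\sigma^{(1)},\dots,\sigma^{(n)}\in\mathcal S$, with $n\ge K$ and repetitions allowed, whose average $\bar\sigma$ is within $1/K$ of $\gamma$ in $\HH_3^*$. Apply Lemma~\ref{lem:steinitz} to the vectors $\sigma^{(j)}-\bar\sigma$. After reordering,
\begin{equation}
\label{eq:partial}
\Bigl|\sum_{j\le k}(\sigma^{(j)}-\gamma)(g)\Bigr|\le C\|g\|_{\HH_1},\qquad k\le K,
\end{equation}
with $C$ independent of $K$.

\textit{Part (a).} Divide the steps into blocks of length $d_b$. In the $i$th step of block $j$, use $\sigma^{(j)}$ and the two-path formula $\nu^{(i)}$ from the proof of Proposition~\ref{prop:families}.

Since $h$ is affine, $\phi$ is quadratic. Thus $\Gamma^0(\theta)=\int\phi(\bar x+Uz)\,\sigma(\dd z)$ is the same for all spatial rules, including $\gamma$. Put $\mathcal L=V_0+\frac12\sum_{i\ge1}V_i^2$ and $\mathcal L_i=V_0+\frac{d_b}2V_i^2$. The rules in $\mathcal S$ have uniformly bounded moments of each order, and words of odd weight have mean zero under $\nu^{(i)}$. Lemma~\ref{lem:taylor} with $l=3$ therefore gives the expansions of Lemma~\ref{lem:accum} with $p=1$ and
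\[
\Gamma^1(\theta)=\int\mathcal L\phi(\bar x+Uz)\,\gamma(\dd z),\qquad E_k(\theta)=\int\mathcal L_i\phi(\bar x+Uz)\,\sigma^{(j)}(\dd z)-\Gamma^1(\theta).
\]
The sum of $E_k$ over block $j$ is $d_b(\sigma^{(j)}-\gamma)(g_\theta)$, where $g_\theta(z)=\mathcal L\phi(\bar x+Uz)$. For $\theta$ in a compact set, $g_\theta$ and its first two $\theta$-derivatives are bounded in $\HH_1$, by polynomial growth. An incomplete block contributes $O(1)$ in $C^2$. By \eqref{eq:partial}, all partial sums of the $E_k$ are bounded in $C^2$, and Lemma~\ref{lem:accum} gives order $1$.

\textit{Part (b).} Take the state $(s,u)\in\R\times\mathbb C^N$, with a standard Gaussian prior in real coordinates. Let $h=0$, $V_i=0$ for $i\ge1$, and
\[
V_0(s,u)=\bigl(0,\ e^{\mathrm is},\dots,e^{\mathrm iNs}\bigr).
\]
All filters are now deterministic, and the paths play no role. The reference stays in a compact set by the argument used for Theorem~\ref{thm:lower}; the bounded matrix $A$ now comes from Gaussian integration by parts.

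The coordinate $s$ keeps mean $0$ and variance $1$. As $U$ is lower triangular, its value at a node is $z_1$. Step $k$ thus adds to the error in the mean of $u$ the vector
\[
\tau\bigl(\sigma_k(e^{\mathrm ijz_1})-e^{-j^2/2}\bigr)_{j=1}^N .
\]
The matrix $\bigl(\sigma_k(e^{\mathrm i(j-l)z_1})\bigr)_{j,l=0}^N$ has rank at most $N$. Its Gaussian counterpart is positive definite, with least eigenvalue $\lambda>0$, say. Some off-diagonal entry therefore differs by at least $c=\lambda/(N+1)$, and the displayed vector has norm at least $c\tau$. Taking $k=1$ proves the first bound. For a fixed rule, the same vector is added in all $K$ steps, which proves the second.
\end{proof}

\end{document}
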